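# One Plane Wave Suffices: A Short Uniqueness Proof for the ATLAS Fixed Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural sampler trained on its own output should be self-consistent only at the target distribution. Cheng et al. proved this for their sampler ATLAS under a sharp condition on the schedules. Their proof compares the trained diffusion with an exact one through two score identities and then inverts a convolution. Here, we prove the same theorem, under the same hypotheses, by one direct calculation. Tested on a plane wave, the Fokker–Planck equation of the sampler has a residual that is a product of three numbers, and all parts of the theorem follow by asking which factor can vanish. No score identity, comparison diffusion or irrationality argument is needed. The calculation also covers arbitrary periodic cells and excludes fixed points that have no density.

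## Introduction

Neural samplers aim to generate Boltzmann-distributed configurations from an energy function alone [1]. Several scalable methods are trained by fixed-point iteration: the model generates configurations, these are labeled with forces, and the model is refitted to the labels [2–4]. The target is a fixed point of such schemes by design.

However, excluding other fixed points takes a separate argument. For ATLAS, which transports the uniform distribution on a torus, this is the main theorem of Cheng et al. [5, Proposition 2]. Later work leaves uniqueness open for a sampler with both discrete and continuous variables [6] and proves convergence for a discrete sampler with a fixed reveal order [7]. For the torus theorem, we know of no proof other than the original one.

That proof first establishes a periodic version of the target score identity [8]. It combines this with the denoising identity to compare the trained drift with the exact drift of a stochastic interpolant [9], and subtracts the two Fokker–Planck equations. The resulting convolution is inverted by computing the Fourier coefficients of its kernel at a time when the kernel has irrational width.

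In this work, we bypass the comparison and insert the regression labels directly into the generator of the sampler. What remains is the Langevin Stein operator of the target [10, 11].

The individual tools are known. Testing a Stein operator on exponentials goes back to Tikhomirov [12], and the characteristic function of an interpolant is differentiated in [9]. Avoiding the model's score by integration by parts is the idea of score matching [13], and is used to train samplers in [14]. From [5] we keep the decomposition of the interpolant about its endpoint, the idea of choosing a time at which a Fourier coefficient is nonzero, and the closing Fisher-information integral. Our contribution is the direct derivation of the factorization below and the shorter proof it gives.

## Results

### Overview of the argument

Let $p$ be the target and $q$ the law of the model's samples. A training round builds an interpolant $x_t$ from the uniform distribution to $q$ and fits a diffusion with generator $A_t$ (Methods). The law $q$ is a fixed point when this diffusion has the same marginals as $x_t$. Equivalently, the residual

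$$
R_k(t)=\mathbb E\big[A_te_k(x_t)\big]-\frac{d}{dt}\,\mathbb E\big[e_k(x_t)\big] \tag{1}
$$

vanishes for every time $t$ and every plane wave $e_k(x)=e^{ik\cdot x}$, $k\in2\pi\mathbb Z^D$. Writing out the two terms gives

$$
R_k(t)=c(t)\,m_k(t)\,S(e_k). \tag{2}
$$

The factor $c$ depends only on the schedules. The factor $m_k$ is the characteristic function of the displacement $x_t-x_1$, and it vanishes at only finitely many times. The factor $S(e_k)$ does not depend on time, and it is zero for all $k$ exactly when $q=p$.

Hence every $q$ is a fixed point if $c\equiv0$. Otherwise any $q\ne p$ is exposed by a single plane wave. The formal statement and proof are in Section 1.1 of the Supplementary Information (SI).

### Comparison with the original proof

| Step in [5] | In this proof |
|---|---|
| Target score identity, proved as a separate proposition | Not used |
| Denoising identity, to compare trained and exact velocities | Not used |
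| Exact diffusion realizing the interpolant, and its Fokker–Planck equation | Not used |
| Score error written as a convolution and commuted with a divergence | One use of independence |
| Explicit kernel transform, and an irrational width valid for all frequencies at once | One frequency, whose coefficient has finitely many zeros |
| Positivity of the relative Fisher information | Kept |

Both proofs take for granted that the marginals of a diffusion are characterized by its Fokker–Planck equation. We state this standard fact in Methods and recall its proof in SI 1.2.

## Discussion

The score identities explain how the ATLAS loss was designed, but uniqueness does not depend on them. A regression drift is a conditional expectation, and the conditioning disappears once the drift is averaged against a test function. The derivation of (2) therefore never differentiates $q$ and never uses the shape of the cell. SI 1.3 records the two extensions that follow.

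The two facts that the proof adds to (2) are both forced by the theorem. If $S$ vanished on all plane waves for some $q\neq p$, that $q$ would be a spurious fixed point. If $c\,m_k\equiv0$ for some $k\ne0$, then $1+\frac12\cos(k\cdot x)$ would be a spurious fixed point for the uniform target.

The limitations are those of [5]. Regression is assumed exact, and a fixed point must reproduce the interpolant marginals at all times. We make no claim about agreement at the final time alone, or about convergence of the iteration.

## Methods

### Interpolant and standing assumptions

We work on $\mathbb T^D=(\mathbb R/\mathbb Z)^D$ under the hypotheses of [5]. A probability density is *admissible* if it is $C^2$ and strictly positive. The target $p\propto e^{-\beta U}$ and the model law $q$ are admissible, and $f=\nabla\log p$ is the rescaled force. The schedules on $[0,1]$ satisfy:

- $\alpha$ is $C^1$ and strictly increasing, with $\alpha(0)=0$ and $\alpha(1)=1$;
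- $\gamma$ is $C^1$, with $\gamma(0)=\gamma(1)=0$;
- $\sigma$ is continuous.

Draw $x_0\sim\mathrm{Unif}(\mathbb T^D)$, $x_1\sim q$ and $z\sim\mathcal N(0,I)$ independently. Let $\Delta\in[-\frac12,\frac12)^D$ be the representative of $x_1-x_0$. Modulo $\mathbb Z^D$, the interpolant is

$$
x_t=x_0+\alpha(t)\Delta+\gamma(t)z=x_1+\xi_t,\qquad \xi_t=-(1-\alpha(t))\Delta+\gamma(t)z. \tag{3}
$$

Whatever the value of $x_1$, the displacement $\Delta$ is uniform on the cube. Thus $x_1$, $\Delta$ and $z$ are independent.

### Training round and fixed points

Exact regression returns the two heads

$$
s'(x,t)=\mathbb E[f(x_1)\mid x_t=x],\qquad b'(x,t)=\mathbb E[\dot\alpha\Delta-\dot\gamma\gamma f(x_1)\mid x_t=x].
$$

The sampler solves $dX_t=v(X_t,t)\,dt+\sigma(t)\,dW_t$ from the uniform distribution, with drift $v=b'+\frac12\sigma^2s'$. That is,

$$
v(x,t)=\mathbb E\big[\dot\alpha(t)\Delta+c(t)f(x_1)\,\big|\,x_t=x\big],\qquad c=\tfrac12\sigma^2-\dot\gamma\gamma. \tag{4}
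$$

Its generator is $A_tg=v\cdot\nabla g+\frac12\sigma^2\nabla^2g$, where $\nabla^2$ is the Laplacian. Following [5], $q$ is a *fixed point* if $X_t$ and $x_t$ have the same law for every $t\in[0,1]$.

### The Fokker–Planck criterion

We use the following standard fact, writing $\mu(g)=\int g\,d\mu$. Suppose the drift is continuous, and Lipschitz in $x$ uniformly in $t$, as (4) is (SI 1.2). Then the laws of $X_t$ form the unique weakly continuous family of probability measures $\mu_t$ with the given initial law such that

$$
\mu_t(g)-\mu_0(g)=\int_0^t\mu_s(A_sg)\,ds\qquad\text{for all }g\in C^2(\mathbb T^D),\ t\in[0,1]. \tag{5}
$$

Trigonometric polynomials are dense in $C^2(\mathbb T^D)$ by Fejér's theorem, so it suffices to check (5) on plane waves. Taking $\mu_t$ to be the law of $x_t$, we see that **$q$ is a fixed point if and only if $R_k\equiv0$ for every $k$.**

# Supplementary Information

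## 1 Method details

### 1.1 Factorization and uniqueness

**The residual on a plane wave.** Define

$$
m_k(t)=\mathbb E[e_k(\xi_t)],\qquad S(g)=\mathbb E\big[\nabla^2g(x_1)+f(x_1)\cdot\nabla g(x_1)\big].
$$

By (4) and the tower property,

$$
\mathbb E\big[A_te_k(x_t)\big]=\mathbb E\Big[\big(i\dot\alpha\,k\cdot\Delta+ic\,k\cdot f(x_1)-\tfrac12\sigma^2|k|^2\big)\,e_k(x_t)\Big].
$$

Averaging over $z$ in (3) gives $\mathbb E[e_k(x_t)]=e^{-\gamma^2|k|^2/2}\,\mathbb E[e_k(x_1-(1-\alpha)\Delta)]$. Since $\Delta$ is bounded, we may differentiate under the expectation:

$$
\frac{d}{dt}\,\mathbb E\big[e_k(x_t)\big]=\mathbb E\Big[\big(i\dot\alpha\,k\cdot\Delta-\dot\gamma\gamma|k|^2\big)\,e_k(x_t)\Big].
$$

On subtracting, the terms in $k\cdot\Delta$ cancel. Because $x_1$ and $\xi_t$ are independent,

$$
R_k(t)=c(t)\,\mathbb E\Big[\big(ik\cdot f(x_1)-|k|^2\big)\,e_k(x_1)\,e_k(\xi_t)\Big]=c(t)\,m_k(t)\,S(e_k),
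$$

which is (2). Finally, with $\phi=\log(p/q)$, one integration by parts gives

$$
S(g)=\int_{\mathbb T^D}q\,\nabla\phi\cdot\nabla g\,dx. \tag{S1}
$$

**Proposition 1** (Unique fixed point; [5, Proposition 2]). *Assume the hypotheses in Methods.*

*(i) When $c\not\equiv0$ on $(0,1)$, an admissible $q$ is a fixed point if and only if $q=p$.*

*(ii) When $c\equiv0$ on $(0,1)$, the drift does not depend on the force labels, and all admissible $q$ are fixed points.*

**Proof.** *Part (ii) and sufficiency.* If $c\equiv0$, then $f$ drops out of (4) and the first factor in (2) vanishes. If $q=p$, the last factor vanishes by (S1). In both cases $q$ is a fixed point.

*Necessity.* Let $c\not\equiv0$ and $q\ne p$. Both densities have mass one, so $\phi$ is not constant and $S(\phi)=\int q\,|\nabla\phi|^2\,dx>0$. Since trigonometric polynomials are dense in $C^2$, there is a $k$ with $S(e_k)\ne0$. For this $k$,

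$$
m_k(t)=e^{-\gamma(t)^2|k|^2/2}\,\chi(1-\alpha(t)),\qquad \chi(\theta)=\mathbb E\big[e^{-i\theta k\cdot\Delta}\big].
$$

The function $\chi$ is entire because $\Delta$ is bounded, and $\chi(0)=1$. It therefore has finitely many zeros in $[0,1]$. So does $m_k$, because $\alpha$ is injective. The continuous function $c$ is nonzero on an interval, so at some time all three factors in (2) are nonzero. Hence $q$ is not a fixed point. ∎

If $\sigma(1)\ne0$, as in all the experiments of [5], even the count of zeros is unnecessary: take $t=1$, where $m_k=1$ and $c=\sigma(1)^2/2$.

### 1.2 Standard facts about the sampler

This section supplies background that [5] uses implicitly. None of it concerns the relation between $q$ and $p$.

**Regularity of the drift.** Given $(\Delta,z)$, the point $x_t$ has density $q(\,\cdot-\xi_t)$. Hence (4) has the version

$$
v(x,t)=\frac{\mathbb E\big[(\dot\alpha\Delta+c\,f(x-\xi_t))\,q(x-\xi_t)\big]}{\mathbb E\big[q(x-\xi_t)\big]}.
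$$

The denominator is at least $\min q>0$, and $q,f\in C^1$. So $v$ and $\nabla_xv$ are continuous on $\mathbb T^D\times[0,1]$. In particular, $v$ has a uniform Lipschitz constant $\ell$ in $x$, and the sampler is well defined.

**The criterion (5).** Itô's formula shows that the laws of $X_t$ satisfy (5). This is the only direction used for necessity above. Uniqueness is known in much greater generality [15], and we recall the usual duality argument.

Mollify $v$ in $x$ to obtain spatially smooth, $\ell$-Lipschitz drifts $v_n$ converging uniformly to $v$. Let $X^n$ be the corresponding diffusions. Fix a time $\tau$ and a smooth $g$, and set $u_n(x,t)=\mathbb E[g(X^n_\tau)\mid X^n_t=x]$.

Kolmogorov's backward theorem [16, Chapter 5] applies when the coefficients, the terminal datum and their first two spatial derivatives are bounded and continuous. It needs no ellipticity. It states that $u_n$ is $C^1$ in $t$, is $C^2$ in $x$, and solves

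$$
\partial_tu_n+v_n\cdot\nabla u_n+\tfrac12\sigma^2\nabla^2u_n=0 .
$$

Since the noise is additive, Grönwall's inequality gives $|\nabla u_n|\le e^{\ell}\|\nabla g\|_\infty$. For any solution $\mu_t$ of (5), the product rule now yields

$$
\mu_\tau(g)-\mu_0\big(u_n(\cdot,0)\big)=\int_0^\tau\mu_t\big((v-v_n)\cdot\nabla u_n\big)\,dt\longrightarrow0 .
$$

Thus $\mu_0$ determines $\mu_\tau$.

### 1.3 Two extensions

Neither extension is needed for Proposition 1.

**Arbitrary periodic cells.** Replace $\mathbb Z^D$ by any full-rank lattice. Take $\Delta$ in any bounded Borel fundamental domain, such as the Wigner–Seitz cell of a triclinic box. The proof used only that $\Delta$ is bounded and independent of $(x_1,z)$. It therefore applies unchanged, with $k$ ranging over the reciprocal lattice.

**Model laws without a density.** Let $c\not\equiv0$, and let $q$ be any probability measure, for example the empirical law of a replay buffer. Take a bounded, jointly Borel version of (4), and suppose that some weak solution of the sampler has the marginals of $x_t$. We claim that $q=p$.

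The derivation of (2) holds for almost every $t$ and uses no density. Itô's formula and the count of zeros of $m_k$ then give $S(e_k)=0$ for all $k$, so $S$ vanishes on $C^2(\mathbb T^D)$.

For smooth $h$ with $\int hp\,dx=0$, the equation $\nabla\cdot(p\nabla g)=ph$ has a solution $g\in C^2(\mathbb T^D)$, by the Lax–Milgram theorem and interior elliptic regularity [17]. This equation reads $\nabla^2g+f\cdot\nabla g=h$, so $\int h\,dq=S(g)=0$. As this holds for every such $h$, we conclude that $q=p$.
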